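\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\d{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\title[Stability for Ornstein-Uhlenbeck equations]{Logarithmic stability for initial data in degenerate or weakly diffusive Ornstein-Uhlenbeck equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of an initial datum, bounded in $H^\sigma(\R^N)$, for the Ornstein-Uhlenbeck equation with diffusion of order $2s$, from an $L^2$ measurement on a thick set. Chorfi and Maniar obtained logarithmic stability for $s>\frac12$ and a positive definite diffusion matrix. For such matrices we prove logarithmic stability for every $s>0$, including the range where observability fails. When $s<\frac12$, the exponent of the logarithm can be any number below $\sigma$ if $s$ is irrational, any number below an explicit threshold larger than $\frac\sigma2$ if $s$ is rational, and $\sigma$ itself if the set contains a relatively dense family of equal balls. In general it cannot exceed $\sigma$. When $s\ge\frac12$, we allow degenerate matrices satisfying the Kalman condition with index $k$, and show that the best exponent valid for all thick sets is $\sigma\frac{1+k}{1+2sk}$. In both regimes, the measurement sets that give some modulus of stability are exactly the integrally thick ones. We also find the best exponent for thick sets in the space with invariant measure, for $s=1$ and a positive definite diffusion matrix.
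\end{abstract}

\maketitle

\section{Introduction}
Fix a dimension $N\ge1$, a time $T>0$ and a number $s>0$. This paper deals with the equation
\begin{equation}\label{eq}
\begin{cases}
\partial_t u=-\mathrm{tr}^s\left(-Q\nabla^2u\right)+Bx\cdot\nabla u, & 0<t<T,\quad x\in\R^N,\\
u\rvert_{t=0}=u_0, & x\in\R^N.
\end{cases}
\end{equation}
Here $B$ and $Q$ are real $N\times N$ matrices, $Q$ is symmetric and positive semidefinite, and $\mathrm{tr}^s(-Q\nabla^2\cdot)$ multiplies the Fourier transform by $\langle Q\xi,\xi\rangle^s$. We write $Q>0$ when $Q$ is positive definite. We work in two spaces:
\begin{itemize}
\item the space $L^2_\mu$ of the Gaussian invariant measure, when $s=1$, $Q>0$ and the eigenvalues of $B$ have negative real parts;
\item the space $L^2(\R^N)$ of the Lebesgue measure, which is our main concern.
\end{itemize}

The datum $u_0$ is unknown, and $u$ is measured on $(0,T)\times\omega$ for a measurable set $\omega\subset\R^N$. Put $\delta=\|u\|_{L^2(0,T;L^2(\omega))}$ and let $\sigma>0$. We say that \emph{stability holds with exponent $\alpha>0$} if
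\begin{equation}\label{stab}
\|u_0\|_{L^2}\le\frac{CM}{\left[\log\left(\e+M/\delta\right)\right]^{\alpha}}\qquad\text{whenever }\|u_0\|_{H^\sigma}\le M,
\end{equation}
with $C$ independent of $u_0$ and $M$. The right-hand side is read as $0$ if $\delta=0$. In the Gaussian setting all norms are taken with respect to $\mu$. Our question is the following.
\begin{center}
\textbf{Stability:} for which $s,Q,\omega$ does \eqref{stab} hold, and how large can $\alpha$ be?
\end{center}

The closest earlier work is that of Chorfi and Maniar \cite{CM}, which extends \cite{ACM,CM1}; see also the survey \cite{Ch}. They assume that $Q>0$ and that $\omega$ is thick, and they combine logarithmic convexity with final state observability. In $L^2_\mu$ they reach an exponent smaller than $\frac\sigma2$, for $0<\sigma<2$ \cite[Theorem 3.4]{CM}. In $L^2(\R^N)$ they reach the exponent $1$ for $s>\frac12$, with data bounded in the domain of the generator and a measurement in $H^1(0,T;L^2(\omega))$ \cite[Theorem 4.2]{CM}. They leave degenerate matrices $Q$ as an open problem. The restriction $s>\frac12$ is inherent in their method: observability from thick sets holds in that range \cite{AB} and fails in general for $s<\frac12$ \cite{Ko}.

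Several related results come from control theory. Alphonse and Martin proved weak observability from thick sets for equations without drift that have a quasi-analytic smoothing effect \cite{AM1}. In \cite{AM2} they characterized weak observability by the integral thickness condition of \cite{BEP}, for hypoelliptic equations with $s=1$ and for fractional heat equations with $s\ge\frac12$. R\"uland and Salo \cite{RS} treated fractional heat equations with $0<s<1$, without drift and with open exterior sets. On bounded domains, Yu and Li \cite{YL} recently obtained the exponent $\frac{\sigma}{2s}$ for $\frac12<s\le1$ and thin measurement sets.

In $L^2(\R^N)$ we prove the following results (Theorems \ref{main}, \ref{opt} and \ref{char}).
\begin{itemize}
\item If $s<\frac12$, $Q>0$ and $\omega$ is thick, or only integrally thick, then \eqref{stab} holds for all $\alpha<\kappa(s)\sigma$. Here $\kappa(s)=1$ for irrational $s$, and $\kappa(s)\in(\frac12,1)$ is explicit for rational $s$. If $\omega$ contains a relatively dense family of equal balls, then $\alpha=\sigma$ is allowed. No $\alpha>\sigma$ is possible if $0\notin\overline\omega$.
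\item If $s\ge\frac12$, the Kalman condition holds with index $k$, and $\omega$ is thick, then \eqref{stab} holds with $\alpha=\sigma\frac{1+k}{1+2sk}$. For each such equation there is a thick set for which no larger exponent is possible.
\item For both classes of equations, a modulus of stability exists if and only if $\omega$ is integrally thick.
\end{itemize}
The second item answers the question of \cite{CM} on degenerate diffusion. Under the hypotheses of \cite[Theorem 4.2]{CM}, it raises the exponent from $1$ to $2s$ and needs no time derivative of the measurement. In $L^2_\mu$ we obtain the exponent $\sigma$ for thick sets, which is best possible if $0\notin\overline\omega$.

The main difficulty lies in the first item. For $s<\frac12$ the solutions are not quasi-analytic in $x$, and $\omega$ may have no interior point. Removing the drift leaves a diffusion $q_t(D)^s$ whose quadratic symbol $q_t$ varies with time, so the functional calculus of a single operator is not available. We observe instead that the nonlocal operators $q_t(D)^{j(1+s)+m}$, for integers $j,m\ge0$, act on solutions as \emph{differential} operators in $(t,x)$. A M\"untz approximation with these exponents then transfers smallness from the solution to an analytic regularization of it.

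Section \ref{sec2} collects the tools. Section \ref{sec3} contains the short argument in $L^2_\mu$. Section \ref{sec4} treats $L^2(\R^N)$ and optimality, and Section \ref{sec5} lists what remains open.

\section{Preliminaries}\label{sec2}
The letters $C,c>0$ and $\theta\in(0,1)$ denote constants that may change from line to line. They never depend on $u_0$, and they do not depend on the large parameters $R,n,H$ unless a subscript says so.

\subsection{The semigroup in \texorpdfstring{$L^2_\mu$}{the Gaussian space}}\label{sub21}
Let $s=1$ and $Q>0$, and let the eigenvalues of $B$ have negative real parts. We refer to \cite{LMP} for the following facts. The invariant measure $\mu$ is a nondegenerate centered Gaussian. One has $L^2_\mu=\bigoplus_{n\ge0}\mathcal H_n$, where $\mathcal H_n$ consists of the polynomials of degree at most $n$ that are orthogonal to those of degree less than $n$. The generator $\mathcal A_\mu$ and its adjoint do not raise degrees, so they preserve each $\mathcal H_n$. For $f\in\mathcal H_n$, the quantity $-\re\langle\mathcal A_\mu f,f\rangle=\|Q^{1/2}\nabla f\|^2_{L^2_\mu}$ is comparable to $n\|f\|_{L^2_\mu}^2$. Hence
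\begin{equation}\label{chaos}
\e^{-Cnt}\|f\|_{L^2_\mu}\le\|\e^{t\mathcal A_\mu}f\|_{L^2_\mu}\le\e^{-cnt}\|f\|_{L^2_\mu},\qquad f\in\mathcal H_n .
\end{equation}
For $f=\sum f_n$ with $f_n\in\mathcal H_n$, set $\|f\|^2_{H^\sigma_\mu}=\sum(1+n)^\sigma\|f_n\|^2_{L^2_\mu}$. For integer $\sigma$ this gives the usual Gaussian Sobolev space, and $H^2_\mu=D(\mathcal A_\mu)$. By interpolation, $H^\sigma(\R^N)$ embeds continuously in $H^\sigma_\mu$, and $H_\mu^{2\varepsilon}=D((-\mathcal A_\mu)^\varepsilon)$ for $0<\varepsilon<1$. The latter is the class of data used in \cite{CM}.

\subsection{The semigroup in \texorpdfstring{$L^2(\R^N)$}{the Lebesgue space}}
We write $\|\cdot\|$ for the norm of $L^2(\R^N)$, $D=-\ii\nabla$, and $P_R$ for the projection onto the frequencies $|\xi|\le R$. By the explicit formula for the semigroup \cite{AB}, the function $v(t,x)=u(t,\e^{-tB}x)$ satisfies
\begin{equation}\label{v}
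v(t)=\e^{-A(t,D)}u_0,\qquad A(t,\xi)=\int_0^tq_{t'}(\xi)^s\,\d t',\qquad q_t(\xi)=\big|Q^{1/2}\e^{tB^\top}\xi\big|^2 .
\end{equation}
Put $\Omega_t=\e^{tB}\omega$ and $\Omega=\{(t,x):0<t<T,\ x\in\Omega_t\}$. Then $c\delta\le\|v\|_{L^2(\Omega)}\le C\delta$.

The \emph{Kalman condition} means that $\bigcap_{j=0}^k\ker\big(Q^{1/2}(B^\top)^j\big)=\{0\}$ for some $k$. The least such $k$ is its \emph{index}, so $k=0$ means $Q>0$. In $L^2(\R^N)$ we assume that
\begin{equation}\label{H}
Q>0,\qquad\text{or}\qquad s\ge\tfrac12\text{ and the Kalman condition holds.}\tag{H}
\end{equation}
Under \eqref{H} one has the known bounds \cite{AB}
\begin{equation}\label{Abd}
c\,t^{1+2sk}|\xi|^{2s}\le A(t,\xi)\le Ct|\xi|^{2s},\qquad0\le t\le T.
\end{equation}
Only the lower bound for $k\ge1$ needs a comment. For $|\xi|=1$, the number $(A(t,\xi)/t)^{1/(2s)}$ is the $L^{2s}(0,1)$ norm of $\lambda\mapsto Q^{1/2}\e^{\lambda tB^\top}\xi$. Up to $O(t^{k+1})$, this function is a polynomial of degree at most $k$ with a coefficient of size at least $ct^k$. Equivalence of norms gives the bound for small $t$, and monotonicity in $t$ gives the rest.

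\subsection{Measurement sets and propagation of smallness}
By a cube of side $\ell$ we mean a translate of $[0,\ell]^N$.

\begin{definition}
Let $\omega\subset\R^N$ be measurable. In each item below we require constants $\ell,\gamma>0$ such that the stated property holds for every cube $\mathcal C$ of side $\ell$.
\begin{itemize}
\item[(i)] $\omega$ satisfies the \emph{ball condition} if $\omega\cap\mathcal C$ contains a ball of radius $\gamma$.
\item[(ii)] $\omega$ is \emph{thick} if $|\omega\cap\mathcal C|\ge\gamma|\mathcal C|$.
\item[(iii)] $\omega$ is \emph{integrally thick} \cite{BEP,AM2} if $\int_0^T|\Omega_t\cap\mathcal C|\,\d t\ge\gamma T|\mathcal C|$.
\end{itemize}
\end{definition}

If $\omega$ is thick, the sets $\Omega_t$, $0\le t\le T$, are thick with common parameters. Thus (i) implies (ii), and (ii) implies (iii). The last implication is strict in general: for the Kolmogorov equation, certain cones are integrally thick \cite[Example 2.6]{AM2}. Under (iii), after discarding a short initial time interval and decreasing $\gamma$, we get an interval $I=[t_0,T]$ with $0<t_0<T$ and
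\begin{equation}\label{dens}
|\Omega\cap(I\times\mathcal C)|\ge\gamma|I\times\mathcal C|\qquad\text{for every cube $\mathcal C$ of side $\ell$.}
\end{equation}

Given $C_0>0$ and a smooth function $g$ on $G\subset\R^d$, define
$$\mathcal M_G(g)^2=\sum_{\beta}\big(C_0^{|\beta|}|\beta|!\big)^{-2}\|\partial^\beta g\|_{L^2(G)}^2 .$$
In each application $C_0$ is a sufficiently large fixed constant.

\begin{lemma}\label{ana}
Let $S\subset\R^d$ be a box, and let $G$ be a union of translates of $S$ with disjoint interiors. Let $E\subset G$ be measurable and fill at least a proportion $\gamma>0$ of each translate. Then
$$\|g\|_{L^2(G)}\le C\|g\|_{L^2(E)}^\theta\,\mathcal M_G(g)^{1-\theta}$$
whenever $\mathcal M_G(g)<\infty$. The constants $C,\theta$ depend only on $S,\gamma,C_0$.
\end{lemma}

\begin{proof}
We use Vessella's theorem \cite{Ve}, in the form of \cite[Theorem 4]{AEWZ}. Suppose that $|\partial^\beta g|\le\mathcal MC_1^{|\beta|}|\beta|!$ on a ball for all $\beta$, and that $E'$ is a subset of positive measure of the concentric ball of half the radius. Then $|g|\le C\|g\|_{L^1(E')}^\theta\mathcal M^{1-\theta}$ on the smaller ball. The constants depend on $d$, $C_1$, the radius and a lower bound for $|E'|$.

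If $G=S$, the Sobolev embedding gives such derivative bounds on $S$, with $\mathcal M=C\mathcal M_S(g)$. Taylor series extend $g$, with bounds of the same form, to a fixed neighborhood of $S$. A finite chain of small overlapping balls then proves the claim. For general $G$, sum the squared estimates over the translates and use H\"older's inequality.
\end{proof}

The next lemma reduces stability to an estimate of the low frequencies.

\begin{lemma}\label{conv}
Let $\nu>0$. Suppose that, for all large $R$ and all $u_0\in L^2(\R^N)$,
\begin{equation}\label{low}
\|P_Ru_0\|\le\e^{CR^\nu}\delta+\tfrac12\|u_0\|.
\end{equation}
Then \eqref{stab} holds with $\alpha=\sigma/\nu$. Moreover, \eqref{low} follows from
\begin{equation}\label{lowH}
\|P_Ru_0\|\le\e^{CR^\nu}\delta^\theta\|u_0\|^{1-\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\|(1-P_R)u_0\|\le R^{-\sigma}M$, we have $\|u_0\|\le2\e^{CR^\nu}\delta+2R^{-\sigma}M$. If $\delta=0$, let $R\to\infty$. If $M/\delta$ is large, choose $CR^\nu=\frac12\log(M/\delta)$. Otherwise use $\|u_0\|\le M$. The last assertion is Young's inequality.
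\end{proof}

\section{Stability estimate in the space \texorpdfstring{$L^2_\mu$}{with invariant measure}}\label{sec3}
We keep the assumptions of Subsection \ref{sub21}. Let $\Pi_R$ be the orthogonal projection onto the polynomials of degree at most $R^2$. The following inequality is \cite[Theorem 2.1(iii)]{BJP}, after a linear change of variables.

\begin{lemma}\label{herm}
If $\omega$ is thick, then $\|\Pi_Rf\|_{L^2_\mu}\le\e^{CR}\|\Pi_Rf\|_{L^2_\mu(\omega)}$ for all $R\ge1$ and $f\in L^2_\mu$.
\end{lemma}

We use the solution at a time that shrinks as the frequency grows. For the heat equation this device is classical; see \cite{FZ,Ph}.

\begin{theorem}\label{gauss}
Let $s=1$, $Q>0$ and $\sigma>0$, and let the eigenvalues of $B$ have negative real parts. If $\omega$ is thick, then stability holds in $L^2_\mu$ with exponent $\sigma$.
\end{theorem}

\begin{proof}
For large $R$, choose $t\in[1/R,2/R]$ with $\|u(t)\|^2_{L^2_\mu(\omega)}\le R\delta^2$. Let $b\ge1$. By \eqref{chaos} and Lemma \ref{herm},
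$$\|\Pi_Ru_0\|_{L^2_\mu}\le\e^{CR}\|\Pi_{bR}u(t)\|_{L^2_\mu}\le\e^{CbR}\big(\sqrt R\,\delta+\e^{-cb^2R}\|u_0\|_{L^2_\mu}\big),$$
with $c,C$ independent of $b$. Fixing $b$ large gives \eqref{low} with $\nu=1$ and with $\Pi_R$ in place of $P_R$. The proof of Lemma \ref{conv} applies without change.
\end{proof}

\begin{remark}
For $\sigma=2\varepsilon$, the exponent produced by the proof of \cite[Theorem 3.4]{CM} is smaller than $\varepsilon$ and depends on the angle of analyticity. Here it is $2\varepsilon$ for every angle. Its optimality is part of Theorem \ref{opt}.
\end{remark}

\section{Stability estimates for the fractional equation in \texorpdfstring{$L^2(\R^N)$}{the Lebesgue space}}\label{sec4}

\subsection{The case \texorpdfstring{$s\ge\frac12$}{s at least 1/2}}
The choice of a short time also works for degenerate diffusion.

\begin{proposition}\label{p1}
Let $s\ge\frac12$, let the Kalman condition hold with index $k$, and let $\omega$ be thick. Then \eqref{lowH} holds with $\nu=\frac{1+2sk}{1+k}$.
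\end{proposition}

\begin{proof}
Let $R\ge1$ and $\tau=TR^{-(2s-1)/(1+k)}$. Choose $t\in[\tau/2,\tau]$ with $\|v(t)\|^2_{L^2(\Omega_t)}\le C\delta^2/\tau$. Since $\tau R^{2s}=TR^\nu$, the upper bound in \eqref{Abd} gives $\|P_Ru_0\|\le\e^{CR^\nu}\|v(t)\|$. The lower bound and the inequality $y^{2s}\ge y-1$ give
$$A(t,\xi)\ge cR^\nu\big(|\xi|/R^\nu\big)^{2s}\ge c\big(|\xi|-R^\nu\big).$$
Hence $\mathcal M_{\R^N}(v(t))\le\e^{CR^\nu}\|u_0\|$, with $C_0$ independent of $R$. Now apply Lemma \ref{ana} to $v(t)$ with $E=\Omega_t$. The power of $\tau$ is absorbed by $\e^{CR^\nu}$.
\end{proof}

\subsection{The case \texorpdfstring{$s<\frac12$}{s less than 1/2}}
In this subsection $0<s<\frac12$ and $Q>0$. Define
\begin{equation}\label{kappa}
\kappa(s)=\begin{cases}1&\text{if $s$ is irrational},\\[1mm]
\dfrac{r-\frac1{2s}}{r-1}&\text{if $s$ is rational, with denominator $r$ in lowest terms}.\end{cases}
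\end{equation}
In the rational case $1<\frac1{2s}\le\frac r2$, so $\frac12<\kappa(s)<1$.

Let $I=[t_0,T]$ with $t_0>0$, and let $G=I\times\R^N$. The coefficients of the quadratic form $q_t$ are entire in $t$. On a small complex neighborhood of $I$, independent of $\xi$, we have $\re q_t(\xi)\ge c|\xi|^2$ and $|q_t(\xi)|\le C|\xi|^2$. After shrinking this neighborhood, $A(\cdot,\xi)$ is holomorphic on it and $\re A\ge c|\xi|^{2s}$. Cauchy's inequalities give, for $t\in I$ and $1\le R\le\infty$,
\begin{equation}\label{cauchy}
\big|\partial_t^j\e^{-A(t,\xi)-q_t(\xi)/R}\big|\le C^jj!\,\e^{-c|\xi|^{2s}-c|\xi|^2/R}.
\end{equation}
Taking $R=\infty$, and writing $\nabla^m$ for the tensor of all derivatives of order $m$, we get
\begin{equation}\label{gev}
\|\nabla_{t,x}^mv\|_{L^2(G)}\le m^{Cm}\|u_0\|,\qquad m\ge2 .
\end{equation}

We first show that many derivatives of $v$ are small on a set of uniformly positive density. Local polynomial approximation is a standard tool for such questions; see \cite{KL} for Gevrey functions.

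\begin{lemma}\label{jets}
Assume \eqref{dens}, and tile $G$ by boxes $I\times\mathcal C$ with $\mathcal C$ of side $\ell$. For every integer $H\ge1$ there is a set $E_H\subset G$, filling at least a proportion $\gamma/2$ of each tile, such that
$$\|\partial_{t,x}^\beta v\|_{L^2(E_H)}\le n^{Cn}\big(H^{3n}\delta+H^{-n}\|u_0\|\big),\qquad n\ge2,\quad|\beta|\le3n .$$
\end{lemma}

\begin{proof}
Let $S=[0,1]^d$ with $d=N+1$, and let $E\subset S$ with $|E|\ge\gamma/2$. We claim that, for $m\ge2$, $g\in H^m(S)$ and $|\beta|<m$,
\begin{equation}\label{unit}
\|\partial^\beta g\|_{L^2(S)}\le m^{Cm}\big(\|g\|_{L^2(E)}+\|\nabla^mg\|_{L^2(S)}\big).
\end{equation}
Let $p$ be the polynomial of degree less than $m$ such that all derivatives of $g-p$ of order less than $m$ have mean zero. Poincar\'e's inequality gives $\|\nabla^j(g-p)\|_{L^2(S)}\le\|\nabla^mg\|_{L^2(S)}$ for $0\le j\le m$. By Chebyshev's inequality, $|p|\le C\|p\|_{L^2(E)}$ on a set $E'\subset E$ with $|E'|\ge\gamma/4$. The Remez inequality of \cite{BG} states that $\sup_S|p|\le(4d/|E'|)^m\sup_{E'}|p|$. Markov's inequality gives $\sup_S|\partial^\beta p|\le(2m^2)^{|\beta|}\sup_S|p|$. Together with $\|p\|_{L^2(E)}\le\|g\|_{L^2(E)}+\|\nabla^mg\|_{L^2(S)}$, these bounds prove \eqref{unit}.

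Cut each edge of each tile into $H$ equal parts. Let $E_H$ be the union of the resulting small boxes in which $\Omega$ has density at least $\gamma/2$. By \eqref{dens}, $E_H$ fills at least a proportion $\gamma/2$ of each tile. On each small box $S'$ of $E_H$, the rescaled inequality \eqref{unit} with $m=4n$ gives
$$\|\partial^\beta v\|_{L^2(S')}\le n^{Cn}H^{3n}\big(\|v\|_{L^2(\Omega\cap S')}+H^{-4n}\|\nabla^{4n}v\|_{L^2(S')}\big).$$
Sum the squares and use \eqref{gev}.
\end{proof}

Let $K\ge2$ be an integer such that $0,s,\dots,(K-1)s$ are distinct modulo $1$, and put
$$\Sigma_n=\{j(1+s)+m:\ j=0,\dots,K-1,\ \ m=1,\dots,n\}.$$
From now on constants may depend on $K$. The next lemma passes from derivatives to nonlocal operators.

\begin{lemma}\label{loc}
In the setting of Lemma \ref{jets}, for $n\ge3K$ and $\lambda\in\Sigma_n\cup\{0\}$,
$$\|q_t(D)^\lambda v\|_{L^2(E_H)}\le n^{Cn}\big(H^{3n}\delta+H^{-n}\|u_0\|\big).$$
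\end{lemma}

\begin{proof}
Let $v_j=q_t(D)^{j(1+s)}v$ and $\dot q_t=\partial_tq_t$. Differentiate $\widehat{v_j}$ in time, use $\partial_t\widehat v=-q_t^s\widehat v$, and multiply by $q_t$. This gives
$$v_{j+1}=j(1+s)\,\dot q_t(D)v_j-q_t(D)\,\partial_tv_j .$$
Both $q_t(D)$ and $\dot q_t(D)$ are differential operators of order at most two. By induction, $v_j=\mathcal L_jv$, where $\mathcal L_j$ is a differential operator in $(t,x)$ of order at most $3j$ whose coefficients are smooth functions of $t$ alone. For $j<K$ and $m\le n$, the operator $q_t(D)^m\mathcal L_j$ has order at most $3n$, and the moduli of its coefficients sum to at most $C^n$ on $I$. The result follows from Lemma \ref{jets}.
\end{proof}

We next approximate an exponential by these powers.

\begin{lemma}\label{muntz}
Let $n\ge2$ and $1\le a\le n$ be integers, and let $X\ge1$. There is a function $p(x)=1+\sum_{\lambda\in\Sigma_n}c_\lambda x^\lambda$ such that
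$$\sum_\lambda|c_\lambda|\le Xn^{Cn},\qquad\max_{0\le x\le1}\big|\e^{-Xx}-p(x)\big|\le X\left(\frac{CXa^{2K-1}}{n^{2K}}\right)^{a},$$
where $C$ depends only on $s$ and $K$.
\end{lemma}

\begin{proof}
For a finite set $\Sigma\subset[1,\infty)$, let $V_\Sigma\subset L^2(0,1)$ be the span of the functions $x^{\lambda-1}$, $\lambda\in\Sigma$. We use the classical distance formula behind M\"untz's theorem \cite[Section 4.2]{BE}:
\begin{equation}\label{dist}
\dist(x^z,V_\Sigma)=\frac1{\sqrt{2\re z+1}}\prod_{\lambda\in\Sigma}\left|\frac{z+1-\lambda}{z+\lambda}\right|,\qquad\re z>-\tfrac12 .
\end{equation}
Take $z=a-\frac12+\ii y$, and put $\rho=a+|y|$ and $\lambda'=\lambda-\frac12$. Then
$$\left|\frac{z+1-\lambda}{z+\lambda}\right|^2=1-\frac{4a\lambda'}{|z+\lambda|^2}\le\exp\left(-\frac{4a\lambda'}{(\lambda'+\rho)^2}\right).$$
Along each of the $K$ disjoint progressions that form $\Sigma_n$, comparison with integrals gives
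$$\sum\frac{\lambda'}{(\lambda'+\rho)^2}=\sum\frac1{\lambda'+\rho}-\sum\frac\rho{(\lambda'+\rho)^2}\ge\log\frac n\rho-C .$$
Therefore $\dist(x^z,V_{\Sigma_n})\le(C\rho/n)^{2Ka}$.

Shifting the contour in the Mellin inversion formula for the exponential gives
$$\e^{-Xx}-\sum_{m=0}^{a-1}\frac{(-Xx)^m}{m!}=\frac1{2\pi}\int_\R\Gamma(-z)X^zx^z\,\d y .$$
The polynomial on the left belongs to $V_{\Sigma_n}$, since $a\le n$. Also
$$|\Gamma(-z)|=\frac{|\Gamma(\frac12-\ii y)|}{\prod_{m=0}^{a-1}|z-m|}\le\frac{C\,2^a}{a!}\,\e^{-\pi|y|/2}.$$
Let $g=\sum b_\lambda x^{\lambda-1}$ be the orthogonal projection of $\e^{-Xx}$ onto $V_{\Sigma_n}$. Minkowski's inequality yields
\begin{align*}
\|\e^{-Xx}-g\|_{L^2(0,1)}&\le\left(\frac{CX}{an^{2K}}\right)^a\int_\R(a+|y|)^{2Ka}\e^{-\pi|y|/2}\,\d y\\
&\le\left(\frac{CXa^{2K-1}}{n^{2K}}\right)^a .
\end{align*}

The $Kn$ points of $\Sigma_n$ lie in $[1,Cn]$ and are separated by a fixed positive distance. So \eqref{dist} gives $\dist(x^{\lambda-1},V_{\Sigma_n\setminus\{\lambda\}})\ge n^{-Cn}$. As $\|g\|_{L^2(0,1)}\le1$, it follows that $|b_\lambda|\le n^{Cn}$. The function $p(x)=1-X\int_0^xg$ has the required properties.
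\end{proof}

\begin{proposition}\label{p2}
Let $0<s<\frac12$ and $Q>0$, and let $\omega$ be integrally thick. Then \eqref{low} holds for every $\nu>1/\kappa(s)$.
\end{proposition}

\begin{proof}
Fix $\kappa$ with $1/\nu<\kappa<\kappa(s)$. Take $K=r$ if $s$ is rational, and take $K$ large if $s$ is irrational. Then $0,s,\dots,(K-1)s$ are distinct modulo $1$, and
$$2\varepsilon:=2K-\tfrac1s-2(K-1)\kappa>0 .$$
For a large integer $n$, set
$$R=n^\kappa,\qquad a=\lceil R\rceil,\qquad Y=n^{\frac1s+\varepsilon},\qquad X=Y/R,$$
and let $p$ be given by Lemma \ref{muntz}. We compare, on $G$, the two functions
$$W=\e^{-q_t(D)/R}v,\qquad\widetilde W=p\big(q_t(D)/Y\big)v .$$

\emph{Step 1: $W$ is close to $\widetilde W$.} Our choices give $Xa^{2K-1}n^{-2K}\le Cn^{-\varepsilon}$. Hence, for large $n$,
$$|\e^{-q/R}-p(q/Y)|\le n^{-\varepsilon R/2},\qquad0\le q\le Y .$$
For $q=q_t(\xi)>Y$ and $t\in I$, we use $A(t,\xi)\ge cq^s$ and $\Sigma_n\subset[1,2n]$ to get
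$$|\e^{-q/R}-p(q/Y)|\,\e^{-A(t,\xi)}\le n^{Cn}q^{2n}\e^{-cq^s}\le n^{Cn}\e^{-cY^s/2}.$$
Since $Y^s=n^{1+s\varepsilon}$, this is also at most $n^{-\varepsilon R/2}$ for large $n$. By Plancherel's theorem,
$$\|W-\widetilde W\|_{L^2(G)}\le Cn^{-\varepsilon R/2}\|u_0\|.$$

\emph{Step 2: $W$ is small on $E_H$.} Lemma \ref{loc} and the bound on the coefficients of $p$ give
$$\|\widetilde W\|_{L^2(E_H)}\le n^{C_1n}\big(H^{3n}\delta+H^{-n}\|u_0\|\big),$$
where $C_1$ is independent of $n$ and $H$. Choose $H=n^b$ with a fixed integer $b\ge C_1+\varepsilon$. With Step 1 we obtain
$$\|W\|_{L^2(E_H)}\le n^{Cn}\delta+Cn^{-\varepsilon R/2}\|u_0\| .$$

\emph{Step 3: propagation of smallness.} Since $\e^{-c|\xi|^2/R}\le\e^{CR-|\xi|}$, the bound \eqref{cauchy} gives $\mathcal M_G(W)\le\e^{CR}\|u_0\|$, with $C_0$ independent of $n$. For $|\xi|\le R$ we have $A(t,\xi)+q_t(\xi)/R\le CR$. Lemma \ref{ana} therefore gives
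$$\|P_Ru_0\|\le\e^{CR}\|W\|_{L^2(G)}\le\e^{CR}\big(n^{Cn}\delta+n^{-\varepsilon R/2}\|u_0\|\big)^\theta\|u_0\|^{1-\theta}.$$
Here $C$ and $\theta$ are independent of $n$, because $E_H$ has density at least $\gamma/2$ in each tile. Now $\e^{CR}n^{-\theta\varepsilon R/2}\to0$. By Young's inequality, for large $n$,
$$\|P_{n^\kappa}u_0\|\le n^{Cn}\delta+\tfrac12\|u_0\| .$$
For an arbitrary large $R$, take $n=\lceil R^{1/\kappa}\rceil$. Then $n^{Cn}\le\e^{R^\nu}$, which proves \eqref{low}.
\end{proof}

\begin{remark}\label{uniq}
For $0<s<\frac12$ and $Q>0$, the proof also gives uniqueness from any set $\omega$ of positive measure. Suppose that $\delta=0$, and run the argument on one large box $S=I\times[-\ell,\ell]^N$ with $|\Omega\cap S|>0$. It gives $\|W\|_{L^2(S)}\to0$ as $n\to\infty$, while $W\to v$. Thus $v=0$ on every such box, and $u_0=0$.
\end{remark}

Under the ball condition we can reach $\nu=1$. The proof combines the extension of Caffarelli and Silvestre \cite{CS}, used quantitatively in \cite{RS}, with finite speed of propagation for waves. The use of waves to prove anti-locality goes back to Segal and Goodman \cite{SG}.

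\begin{proposition}\label{p3}
Let $0<s<\frac12$ and $Q>0$, and let $\omega$ satisfy the ball condition. Then \eqref{lowH} holds with $\nu=1$.
\end{proposition}

\begin{proof}
Normalize $\|u_0\|=1$, so that $\delta\le C$, and take $I=[T/2,T]$. Halving the radii of the balls gives a thick open set $\omega'$, a fixed neighborhood of which lies in $\omega$. By Fubini's theorem, the set
$$E=\big\{x:\ |\{t\in I:x\in\e^{tB}\omega'\}|\ge\gamma'\big\}$$
is thick if $\gamma'>0$ is small. Let $U=\{x:\dist(x,E)<r_0\}$. If $r_0$ is small, every $x\in U$ satisfies $|\{t\in I:x\in\Omega_t\}|\ge\gamma'$.

Apply Lemma \ref{ana} on $I$ to $v(\cdot,x)$ for $x\in U$. Integrating in $x$, with H\"older's inequality and \eqref{cauchy}, we get $\|v\|_{L^2(I\times U)}\le C\delta^\theta$. Interpolation with $\|v\|_{H^2(I;L^2)}\le C$ gives a bound of the same form for $\partial_tv$. So there is $t\in I$ such that $w=v(t)$ and $\Lambda=q_t(D)^{1/2}$ satisfy
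\begin{equation}\label{cd}
\|w\|_{L^2(U)}+\|\Lambda^{2s}w\|_{L^2(U)}\le C\delta^\theta .
\end{equation}

Let $\Phi(z)=z^s\mathrm K_s(z)$, where $\mathrm K_s=\frac{\pi}{2\sin\pi s}(\mathrm I_{-s}-\mathrm I_s)$ is the modified Bessel function. Since $s<\frac12$, the function $\Phi$ is bounded and continuous for $\re z\ge0$, and it is holomorphic for $\re z>0$. It satisfies $c\,\e^{-2y}\le\Phi(y)\le C\e^{-y}$ for $y\ge0$. Poisson's integrals for $\mathrm I_{\pm s}$ give constants $c_1,c_2$ such that, for real $y$,
$$\Phi(\ii y\Lambda)w=\int_{-1}^1\cos(\lambda y\Lambda)\left[\frac{c_1w}{(1-\lambda^2)^{\frac12+s}}+\frac{c_2(\ii y)^{2s}\Lambda^{2s}w}{(1-\lambda^2)^{\frac12-s}}\right]\d\lambda .$$
By finite speed of propagation, there is $y_0>0$, independent of $t$, such that $\|\cos(y\Lambda)f\|_{L^2(E)}\le\|f\|_{L^2(U)}$ for $|y|\le y_0$ and $f\in L^2(\R^N)$. Thus \eqref{cd} gives $\|\Phi(\ii y\Lambda)w\|_{L^2(E)}\le C\delta^\theta$ for $|y|\le y_0$.

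The map $z\mapsto\Phi(z\Lambda)w\in L^2(E)$ is bounded and holomorphic in the right half-plane, and continuous up to its boundary. The two-constants theorem at $z=1$ gives $\|\Phi(\Lambda)w\|_{L^2(E)}\le C\delta^\theta$. The upper bound on $\Phi$ gives $\mathcal M_{\R^N}(\Phi(\Lambda)w)\le C$, so $\|\Phi(\Lambda)w\|\le C\delta^\theta$ by Lemma \ref{ana}. Finally, the lower bound on $\Phi$ and \eqref{Abd} give $\|P_Ru_0\|\le\e^{CR}\|\Phi(\Lambda)w\|$.
\end{proof}

\subsection{The main result and its optimality}

\begin{theorem}\label{main}
Let $T>0$ and $\sigma>0$, and let $B$ be a real matrix. The solutions of \eqref{eq} satisfy
$$\|u_0\|_{L^2(\R^N)}\le CM\left[\log\left(\e+\frac{M}{\|u\|_{L^2(0,T;L^2(\omega))}}\right)\right]^{-\alpha}$$
whenever $\|u_0\|_{H^\sigma(\R^N)}\le M$, with $C$ independent of $u_0$ and $M$, in each of the following cases:
\begin{itemize}
\item[(i)] $s\ge\frac12$, the Kalman condition holds with index $k$, $\omega$ is thick, and $\alpha=\sigma\frac{1+k}{1+2sk}$;
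\item[(ii)] $0<s<\frac12$, $Q>0$, $\omega$ is integrally thick (for instance, thick), and $0<\alpha<\kappa(s)\sigma$, with $\kappa(s)$ as in \eqref{kappa};
\item[(iii)] $0<s<\frac12$, $Q>0$, $\omega$ satisfies the ball condition, and $\alpha=\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
Combine Lemma \ref{conv} with Propositions \ref{p1}, \ref{p2} and \ref{p3}, respectively.
\end{proof}

\begin{remark}
For $Q>0$, the domain of the generator embeds continuously in $H^{2s}(\R^N)$, by the subelliptic estimates of \cite{AB}. Hence (i) gives the exponent $2s>1$ on the admissible set of \cite[Theorem 4.2]{CM}, where the exponent was $1$.
\end{remark}

To bound the exponents from above we use wave packets, as Koenig \cite{Ko} did to disprove observability. We adapt their shape to the Kalman structure.

\begin{theorem}\label{opt}
Assume \eqref{H}, and let $k$ be the Kalman index.
\begin{itemize}
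\item[(i)] Let $h$ be a unit vector with $Q^{1/2}(B^\top)^jh=0$ for $0\le j<k$, and let $\rho>0$. If \eqref{stab} holds for $\omega=\{x:|x\cdot h|\ge\rho\}$, then $\alpha\le\sigma\frac{1+k}{1+2sk}$.
\item[(ii)] If $Q>0$, $0\notin\overline\omega$ and \eqref{stab} holds, then $\alpha\le\sigma$. The same is true in $L^2_\mu$ under the assumptions of Subsection \ref{sub21}.
\end{itemize}
\end{theorem}

A vector $h$ as in (i) exists because $k$ is minimal, and the set in (i) satisfies the ball condition.

\begin{proof}
(i) Let $\nu=\frac{1+2sk}{1+k}$ and $L=R^\nu$, with $R$ large. Fix $\xi_0$ with $Q\xi_0\ne0$. If $k=0$, put $\tau=T$. If $k\ge1$, fix $\tau_0\in(0,T]$ such that $q_t(\xi_0)>0$ on $[0,\tau_0]$, and put $\tau=\tau_0R^{-(2s-1)/(1+k)}$. In both cases $\tau\le T$, $\tau^k\le CR/L$, and $q_t(\xi_0)\ge c$ on $[0,\tau]$.

Define a Euclidean norm by
$$|\xi|_\tau^2=\sum_{j=0}^k\tau^{2j}\big|Q^{1/2}(B^\top)^j\xi\big|^2 .$$
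The Kalman condition gives $c\tau^k|\xi|\le|\xi|_\tau\le C|\xi|$. Put $h_t=\e^{-tB^\top}h$, so that $\Omega_t=\{x:|x\cdot h_t|\ge\rho\}$. Since $Q^{1/2}(B^\top)^jh_t=O(t^{k-j})$ for $j\le k$, and by Taylor's formula,
\begin{equation}\label{geo}
|h_t|_\tau\le CR/L,\qquad q_t(\xi)^{1/2}\le C|\xi|_\tau,\qquad0\le t\le\tau .
\end{equation}

Let $|\xi-R\xi_0|_\tau\le\eta R$, let $z\in\mathbb C$ with $|z|\le\eta L$, and let $t,t'\in[0,\tau]$. By \eqref{geo}, the polynomial extension of $q_{t'}$ satisfies
$$q_{t'}(\xi+zh_t)=R^2q_{t'}(\xi_0)\,(1+O(\eta)).$$
Fix $\eta>0$ small. Then $A(t,\xi+zh_t)$ is holomorphic in $z$, and its real part is at least $ctR^{2s}$. For these $\xi$ and $t$, Cauchy's inequalities give
\begin{equation}\label{sym}
\big|(h_t\cdot\nabla_\xi)^j\e^{-A(t,\xi)}\big|\le j!\,(\eta L)^{-j},\qquad j\ge0 .
\end{equation}

Let $n\ge1$ be an integer, to be chosen. Convolve the indicator of $\{|\zeta|_\tau\le3\eta R/4\}$ with $n$ standard mollifiers of radius $\eta R/(4n)$ for the norm $|\cdot|_\tau$. This is Ehrenpreis's classical cutoff. It gives a function $0\le\psi\le1$, supported in $\{|\zeta|_\tau\le\eta R\}$ and equal to $1$ on $\{|\zeta|_\tau\le\eta R/2\}$, such that
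$$|(h_t\cdot\nabla)^j\psi|\le\big(Cn|h_t|_\tau/R\big)^j\le(Cn/L)^j,\qquad j\le n,\quad t\le\tau .$$
Fix a nonzero $\chi\in C_c^\infty(\R^N)$ such that $|\e^{-tB}x|\le\rho/4$ on its support for all $t\in[0,T]$. Then $|x\cdot h_t|\le\rho/4$ on this support. Define
$$u_0=\e^{\ii R\xi_0\cdot x}\,\psi(D)\chi .$$
Then $\|u_0\|_{H^\sigma}\le CR^\sigma$, and $|u_0|\to|\chi|$ in $L^2(\R^N)$ as $R\to\infty$, uniformly in $n$.

Apply $(h_t\cdot\nabla_\xi)^n$ to $\widehat v(t,\xi)=\e^{-A(t,\xi)}(\psi\widehat\chi)(\xi-R\xi_0)$. Leibniz's rule for three factors, \eqref{sym} and Plancherel's theorem give
$$\|(x\cdot h_t)^nv(t)\|\le\left(\frac\rho4+\frac{C_2n}L\right)^n\|\chi\|,\qquad0\le t\le\tau,$$
with $C_2$ independent of $n$ and $R$. With $n=\lfloor\rho L/(4C_2)\rfloor$ we get $\|v(t)\|_{L^2(\Omega_t)}\le2^{-n}\|\chi\|$ for $t\le\tau$. Times $t\in(\tau,T]$ occur only if $k\ge1$. For them, $A(t,\xi)\ge c\tau R^{2s}=c\tau_0L$ on the support of $\widehat{u_0}$, so $\|v(t)\|\le\e^{-cL}\|\chi\|$. Altogether, $\delta\le C\e^{-cR^\nu}$. Now \eqref{stab} implies $c\le CR^{\sigma-\nu\alpha}$ for all large $R$, whence $\alpha\le\sigma/\nu$.

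(ii) Here $k=0$, and $\omega\subset\bigcup_{j=1}^N\{|x_j|\ge\rho\}$ for some $\rho>0$. The same $u_0$ serves for all the coordinate vectors $h$. So $\delta\le C\e^{-cR}$, and $\alpha\le\sigma$. In the Gaussian case the solution is the same function, and $\mu$ has a bounded positive density. Hence the upper bounds on $\delta$ and on the Sobolev norm persist, while $\|u_0\|_{L^2_\mu}\to\|\chi\|_{L^2_\mu}>0$.
\end{proof}

\subsection{The sets that give stability}

\begin{theorem}\label{char}
Assume \eqref{H}, let $\sigma>0$, and let $\omega$ be measurable. Then
$$\lim_{\eta\to0^+}\ \sup\big\{\|u_0\|:\ \|u_0\|_{H^\sigma}\le1,\ \|u\|_{L^2(0,T;L^2(\omega))}\le\eta\big\}=0$$
if and only if $\omega$ is integrally thick.
\end{theorem}

\begin{proof}
Necessity follows from the translation argument of \cite{BEP,AM2}. If $\omega$ is not integrally thick, there are points $x_j$ such that
$$\big|\Omega\cap\big((0,T)\times(x_j+[-j,j]^N)\big)\big|\to0 .$$
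Fix a datum of $H^\sigma$ norm $1$ and translate it by $x_j$. By \eqref{v}, this translates $v$ by $x_j$. Since $|v|^2$ is integrable on $(0,T)\times\R^N$, the measurements tend to $0$, while the norms of the data do not change.

For $s<\frac12$, sufficiency follows from Theorem \ref{main}(ii). Let $s\ge\frac12$, and assume \eqref{dens}. Fix $R\ge1$ and $\chi\in C_c^\infty(\R^N)$ equal to $1$ on the unit ball. Then
$$f:=\chi(D/R)u_0=m_t(D)v(t),\qquad m_t(\xi)=\chi(\xi/R)\,\e^{A(t,\xi)}.$$
The symbols $m_t$ are bounded and Lipschitz, with a constant $C_R$ independent of $t$.

Take $\varphi\in C_c^\infty((0,1)^N)$ with $\|\varphi\|=1$. For $\rho\ge\ell$ and $y\in\R^N$, put $\varphi_y=\rho^{-N/2}\varphi((\cdot-y)/\rho)$ and $S_y=y+[0,\rho]^N$. Then $\int\|\varphi_yf\|^2\,\d y=\|f\|^2$. Plancherel's theorem in $x$ and $y$ gives, for $g\in L^2(\R^N)$,
\begin{align*}
\int\big\|[\varphi_y,m_t(D)]g\big\|^2\,\d y&=C\iint|\widehat{\varphi_0}(\xi-\zeta)|^2\,|m_t(\xi)-m_t(\zeta)|^2\,|\widehat g(\zeta)|^2\,\d\xi\,\d\zeta\\
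&\le C_R\,\rho^{-2}\|g\|^2 .
\end{align*}

By \eqref{dens}, there is $c>0$, independent of $y$ and $\rho$, such that the set $J_y=\{t\in I:|\Omega_t\cap S_y|\ge c\}$ has measure at least $c$. By \eqref{Abd}, $\mathcal M_{\R^N}(v(t))\le C\|u_0\|$ for $t\in I$. Write $\varphi_yf=m_t(D)(\varphi_yv(t))+[\varphi_y,m_t(D)]v(t)$. For $t\in J_y$, Lemma \ref{ana} on $S_y$ and Young's inequality yield
\begin{align*}
\|\varphi_yf\|^2\le{}&C_R\,\rho^{-N}\Big(C_\rho\|v(t)\|^2_{L^2(\Omega_t\cap S_y)}+\rho^{-2}\mathcal M_{S_y}(v(t))^2\Big)\\
&+2\big\|[\varphi_y,m_t(D)]v(t)\big\|^2 .
\end{align*}
Integrate over $t\in J_y$, enlarge $J_y$ to $I$ on the right, and integrate over $y$. We obtain
\begin{equation}\label{weak}
\|P_Ru_0\|^2\le\|f\|^2\le C_{R,\rho}\,\delta^2+C_R\,\rho^{-2}\|u_0\|^2 .
\end{equation}
Choosing $\rho$ large gives $\|u_0\|\le C_R\delta+2R^{-\sigma}\|u_0\|_{H^\sigma}$. Let $\delta\to0$, and then $R\to\infty$.
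\end{proof}

\begin{remark}
Let $s\ge\frac12$, assume the Kalman condition, and let $\omega$ be integrally thick. Then \eqref{weak} and \eqref{Abd} give $\|u(T)\|\le C_\varepsilon\delta+\varepsilon\|u_0\|$ for every $\varepsilon>0$. This is the weak observability estimate that Alphonse and Martin expected for hypoelliptic fractional Ornstein-Uhlenbeck operators \cite[Section 2.4]{AM2}.
\end{remark}

\section{Conclusion and final comments}\label{sec5}
Logarithmic stability of the initial datum does not require final state observability: for $Q>0$ it holds from every thick set and for every $s>0$. We have found the best exponent valid for all thick sets when $s\ge\frac12$ and the Kalman condition holds. For $s<\frac12$ and $Q>0$, we have found the best exponent valid for all sets that satisfy the ball condition.

For $s<\frac12$, $Q>0$ and general thick sets, the picture is not complete. If $s$ is irrational, the supremum of the valid exponents is $\sigma$, but we do not know whether it is attained. If $s$ is rational, we only know that this supremum lies in $[\kappa(s)\sigma,\sigma]$.

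We also leave open stability from thick sets when $s<\frac12$ and $Q$ is degenerate. The next example shows that the uniqueness property of Remark \ref{uniq} can fail in that case, so a different argument would be needed.

\begin{example}
Let $N=2$ and $0<2s<\beta<1$. The equation $\partial_tu=-|D_{x_2}|^{2s}u-x_2\partial_{x_1}u$ satisfies the Kalman condition. Put $\psi_\pm(z)=(\mp\ii z)^{2s}/(2\cos\pi s)$, so that $\psi_++\psi_-=|\cdot|^{2s}$ on $\R$. Define
\begin{align*}
\widehat u(t,\xi)=\exp\Big(&-\int_0^t\psi_+(\xi_2+\tau\xi_1)\,\d\tau+\int_0^{T-t}\psi_-(\xi_2-\tau\xi_1)\,\d\tau\\
&-\big(-\ii(\xi_2+t\xi_1)\big)^\beta-\big(\ii(\xi_2-(T-t)\xi_1)\big)^\beta\Big).
\end{align*}
Differentiation along characteristics gives $(\partial_t-\xi_1\partial_{\xi_2})\widehat u=-|\xi_2|^{2s}\widehat u$, so $u$ is a nonzero solution on $[0,T]$. For real $\xi_2$, the function $\widehat u$ extends holomorphically to $\operatorname{Im}\xi_1>0$, and $|\widehat u|\le C\e^{-c|\xi|^\beta}$ there. By the Paley-Wiener theorem, $u$ vanishes on $(0,T)\times\{x_1>0\}$.
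\end{example}

\end{document}
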